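# On parallel approximation of permanents of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok found a fully polynomial randomized approximation scheme (FPRAS) for the permanent of an $n\times n$ Hermitian matrix with spectrum in $[1,2]$. We show that for these matrices a randomized parallel algorithm achieves relative error $\epsilon$ in time polylogarithmic in $n/\epsilon$. We then fix $0<\alpha<1/2$ and let one eigenvalue go up to $2+n^{-\alpha}$. An FPRAS still exists, and a factor of $\exp(7n^{1-2\alpha})$ can be achieved in randomized polylogarithmic parallel time. A factor of $\exp(n^{1-2\alpha-\delta})$ cannot, for any fixed $\delta>0$, unless every problem in P has randomized circuits of polylogarithmic depth and quasi-polynomial size.

## 1. Introduction and main results

We are interested in approximating the permanent
$$\operatorname{per}A=\sum_{\sigma\in S_n}\prod_{k=1}^n a_{k\sigma(k)}$$
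of an $n\times n$ positive definite Hermitian matrix $A=(a_{jk})$. For general positive semidefinite matrices, the power of polynomial time is now understood. Following [A+17] and [Me23], it was shown that a factor of $e^{(\gamma-\epsilon)n}$ is NP-hard to achieve [E+24] and that a factor of $e^{(\gamma+\epsilon)n}$ can be achieved [AE26], where $\gamma$ is the Euler constant. If the eigenvalues of $A$ lie in $[1,2]$, much more is possible: Barvinok [Ba20] wrote $\operatorname{per}A$ as a log-concave integral and obtained an FPRAS.

That scheme relies on a long random walk, and we ask how far it can be sped up by parallel computation. For eigenvalues in $[1,2-c]$ with a fixed $c>0$, the integrand is strongly log-concave, and the sampler of Anari, Chewi and Vuong [A+24] applies. The bound on its number of rounds grows as $1/c$, and we know of no earlier polylogarithmic time algorithm that reaches the endpoint 2. In this note we give one. Under a complexity assumption, we then show that the range of eigenvalues cannot be enlarged, even for one eigenvalue and even by $n^{-\alpha}$ with $\alpha<1/2$.

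By a *shallow algorithm* we mean a polylogarithmic-space uniform family of randomized Boolean circuits of bounded fan-in and polylogarithmic depth that succeeds with probability at least $3/4$. Its size is at most quasi-polynomial. If the size is polynomial, we call it an *RNC algorithm*. Matrix entries have rational real and imaginary parts with $n^{O(1)}$ bits.

**(1.1) Theorem.** *Given an $n\times n$ Hermitian matrix $A$ with eigenvalues in $[1,2]$ and $0<\epsilon<1/2$, one can approximate $\operatorname{per}A$ within relative error $\epsilon$ by an RNC algorithm of depth $\log^{O(1)}(n/\epsilon)$ and size $(n/\epsilon)^{O(1)}$.*

**(1.2) Theorem.** *Let us fix $0<\alpha<1/2$ and consider $n\times n$ Hermitian matrices $A$ whose eigenvalues satisfy*
$$1\le\lambda_n\le\dots\le\lambda_2\le2\quad\text{and}\quad\lambda_2\le\lambda_1\le2+n^{-\alpha}.$$

1. *There is an FPRAS for $\operatorname{per}A$.*
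2. *There is an RNC algorithm that approximates $\operatorname{per}A$ within a factor of $\exp(7n^{1-2\alpha})$.*
3. *Suppose that, for some $\delta>0$, a shallow algorithm approximates $\operatorname{per}A$ within a factor of $\exp(n^{1-2\alpha-\delta})$, even if only for real $A$ with $\lambda_2,\dots,\lambda_n\in\{1,2\}$. Then every problem in P has a shallow algorithm.*

Thus, if some problem in P has no shallow algorithm, the exponent $1-2\alpha$ is optimal. Our reduction has quasi-polynomial size, so we do not prove P-hardness under logarithmic-space reductions. The assumption is nevertheless necessary for ruling out shallow algorithms: if it fails, every output bit of the FPRAS in Part (1) can be computed by one.

The window $n^{-1/2}$ also appears for the Ising model, where approximate counting becomes NP-hard beyond it [G+26]. Here the problem stays solvable in randomized polynomial time, and only parallel computation breaks down. For non-negative matrices, Teng [Te95] showed that simulating a particular Markov chain used for the permanent is P-complete. Part (3) concerns the value of the permanent, however it is computed.

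The following picture is behind both theorems. On the eigenspace of the eigenvalue 2, the logarithm of Barvinok's integrand is quartic near the origin. As long as the measure is concentrated around the origin, random fluctuations supply the missing curvature, and we find their sizes by an iteration resembling those for Lewis weights [CP15]. One eigenvalue above 2 moves the measure away from the origin, to the solution of an $\ell_4$ minimization problem, which can encode a computation.

## 2. Proofs: eigenvalues between 1 and 2

We denote positive absolute constants by $c$ and $C$, and write $M\preceq M'$ if $M'-M$ is positive semidefinite. The permanent is monotone in this order on positive semidefinite matrices, see [A+17].

### (2.1) The integral formula

Let $L$ be an $n\times n$ complex matrix, let $\ell_j(z)$ be the $j$-th coordinate of $Lz$, and let $s_j=|\ell_j|^2$. On $\mathbb C^n=\mathbb R^{2n}$ we write $s_j(x)=\langle S_jx,x\rangle$ with real symmetric $S_j$, and let $Q=I-\sum_jS_j$. Let
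$$\psi(s)=s-\ln(1+s),\qquad\omega(s)=\psi'(s)=\frac s{1+s},\qquad V(x)=\langle Qx,x\rangle+\sum_j\psi(s_j(x)).$$
The formula of [Ba20], whose proof uses no bound on $L$, reads
$$\operatorname{per}(I+LL^*)=\pi^{-n}\int e^{-\|x\|^2}\prod_j\bigl(1+s_j(x)\bigr)\,dx=\pi^{-n}\int e^{-V(x)}\,dx.\tag{2.1.1}$$

### (2.2) Log-concave measures

Let $\nu$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-U}$, where $U$ is strongly convex with Lipschitz gradient. Let $\Sigma$ be its covariance matrix. Facts (a)–(c) are standard, see [B+14] and [Br+14]. Statements usually given for smooth $U$ extend to our case by mollification.

**(a)** For a positive semidefinite quadratic form $s\ne0$, Borell's lemma gives $\nu\{s\ge t\,\mathbf Es\}\le Ce^{-c\sqrt t}$. Hence $\mathbf Es^2\le C(\mathbf Es)^2$ and $\nu\{s\ge\frac12\mathbf Es\}\ge c$. Marginals of log-concave functions are log-concave. A log-concave density in $\mathbb R^2$ with covariance $I$ is at most $C$.

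**(b)** The Cramér–Rao and Brascamp–Lieb inequalities state that
$$(\mathbf E\nabla^2U)^{-1}\preceq\Sigma\preceq\mathbf E\bigl[(\nabla^2U)^{-1}\bigr].$$

**(c)** We say that $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\rho)$ if $\operatorname{Ent}_\nu f^2\le(2/\rho)\mathbf E\|\nabla f\|^2$ for all smooth $f$. This holds if $\nabla^2U\succeq\rho I$, and it implies $\Sigma\preceq\rho^{-1}I$. It also implies Talagrand's inequality: for any probability measure $\nu'$ there is a coupling of $X\sim\nu$ and $X'\sim\nu'$ with
$$\mathbf E\|X-X'\|^2\le(2/\rho)\,\mathrm{KL}(\nu'\|\nu),$$
where KL is the relative entropy.

**(d)** ([A+24], Theorem 13.) Suppose that $\nabla^2U\preceq6I$, that $\nu$ satisfies $\mathrm{LSI}(\rho)$ with $\rho\le1$, and that we can sample from some $\nu_0$ with $\mathrm{KL}(\nu_0\|\nu)\le D$, where $D\ge2$. Then the parallel Langevin algorithm samples from $\nu$ within total variation distance $\xi$ in $O\bigl(\rho^{-1}\log^2(dD/\rho\xi)\bigr)$ rounds. Each round consists of $(d/\rho\xi)^{O(1)}$ simultaneous evaluations of $\nabla U$, followed by summations with Gaussian noise.

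### (2.3) Truncations

Until (2.8), we assume that $Q\succeq\lambda I$, where $0<\lambda\le1/n$ and $\lambda$ is smaller than a suitable absolute constant. We discard the indices $j$ with $S_j=0$. Let
$$\Lambda=\ln(1/\lambda),\qquad K=\Lambda^5,\qquad\eta=e^{-\Lambda^2}.$$
We write $a\lesssim b$ for $a\le\Lambda^Cb$, and similarly for matrices.

For a vector $\tau=(\tau_j)$ of positive thresholds, we define
$$V_\tau(x)=\langle Qx,x\rangle+\sum_j\int_0^{s_j(x)}\omega(\min\{s,\tau_j\})\,ds,\qquad H_\tau=Q+\sum_j\omega(\tau_j)S_j.$$
The function $V_\tau$ increases with $\tau$, and $\lambda\|x\|^2\le V_\tau\le V\le\|x\|^2$. Let $Z_\tau=\int e^{-V_\tau}$ and let $\mu_\tau$ have density $e^{-V_\tau}/Z_\tau$. We define $Z$ and $\mu$ from $V$ in the same way.

These measures are invariant under multiplication by complex numbers of modulus 1, and hence centered. Let $\Sigma_\tau$ be the covariance matrix of $\mu_\tau$, and let
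$$u_j(\tau)=\int s_j\,d\mu_\tau=\operatorname{tr}(S_j\Sigma_\tau).$$

The Hessian of $\phi(s_j(x))$ is $2\phi'S_j+4\phi''S_jxx^TS_j$. Since $S_jxx^TS_j\preceq s_jS_j$ and $0\le s\omega'(s)\le\omega(s)$, and since $\omega$ is concave, we get
$$2Q+2\sum_j\min\{1,s_j/\tau_j\}\,\omega(\tau_j)S_j\ \preceq\ \nabla^2V_\tau\ \preceq\ 6H_\tau\ \preceq\ 6I.\tag{2.3.1}$$
Therefore, by (b),
$$\tfrac16I\preceq\tfrac16H_\tau^{-1}\preceq\Sigma_\tau\preceq\tfrac1{2\lambda}I.\tag{2.3.2}$$

We call $\tau$ *balanced* if $\tau_j\le\Lambda^{12}\operatorname{tr}(S_jH_\tau^{-1})$ for all $j$. The first lemma uses the two-step decomposition of entropy from [BB19].

**(2.4) Lemma.** *Let $\tau$ be balanced. In linear coordinates where $H_\tau=I$, the measure $\mu_\tau$ satisfies $\mathrm{LSI}(\Lambda^{-C})$. In particular, $\Sigma_\tau\lesssim H_\tau^{-1}$.*

*Proof.* In these coordinates, $0\preceq\nabla^2V_\tau\preceq6I$ and $\operatorname{tr}S_j\gtrsim\tau_j$. Let $X\sim\mu_\tau$, and let $Y$ be $X$ plus an independent standard Gaussian vector. The law $\nu_y$ of $X$ given $Y=y$ has potential $V_\tau(x)+\|x-y\|^2/2$, whose Hessian lies between $I$ and $7I$.

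By (b), we have $\int s_j\,d\nu_y\ge\frac17\operatorname{tr}S_j\gtrsim\tau_j$. Hence, by (a), $\int\min\{1,s_j/\tau_j\}\,d\nu_y\gtrsim1$, and (2.3.1) gives $\int\nabla^2V_\tau\,d\nu_y\gtrsim I$. Since $(I+M)^{-1}\preceq I-M/7$ for $0\preceq M\preceq6I$, the upper bound in (b) yields
$$\operatorname{Cov}\nu_y\preceq(1-\rho)I\quad\text{for all }y,\qquad\text{where }\rho=\Lambda^{-C}.$$
The potential of $Y$ has Hessian $I-\operatorname{Cov}\nu_y$, so the law of $Y$ satisfies $\mathrm{LSI}(\rho)$.

Given $f$, let $g(y)=\bigl(\int f^2d\nu_y\bigr)^{1/2}$. Then $2\nabla g/g$ is the difference between the means of $f^2\nu_y/g^2$ and $\nu_y$. Talagrand's inequality and $\mathrm{LSI}(1)$ for $\nu_y$ therefore give $\|\nabla g(y)\|^2\le\int\|\nabla f\|^2d\nu_y$. Consequently,
$$\operatorname{Ent}f^2(X)=\mathbf E\operatorname{Ent}_{\nu_Y}f^2+\operatorname{Ent}g^2(Y)\le(2+2/\rho)\,\mathbf E\|\nabla f(X)\|^2.\qquad\square$$

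Next, we show that thresholds which are almost never reached can be lowered at a negligible cost, and that doing so restores the balance.

**(2.5) Lemma.** *Let $\sigma_j=\min\{\tau_j,K\hat u_j\}$, where $u_j(\tau)\le\hat u_j\le2u_j(\tau)$. Then*

1. *$Z_\tau\le Z_\sigma\le(1+\eta)Z_\tau$ and $\Sigma_\sigma\preceq(1+C\sqrt\eta)\Sigma_\tau$;*
2. *both $\sigma$ and $2\sigma$ are balanced.*

*Proof.* We have $V_\sigma\le V_\tau$, with equality on the convex set
$$\Omega=\{x:\ s_j(x)\le Ku_j(\tau)\text{ for all }j\}.$$
The function $F(r)=\int_{r\Omega}e^{-V_\sigma}$ is log-concave for $r>0$, being a marginal of a log-concave function of $(x,r)$. By (a), with $\xi=Cne^{-c\sqrt K}$, we have
$$F(1/2)\ge(1-\xi)Z_\tau\ge(1-\xi)F(1).$$
Hence $F(r)\le(1-\xi)^{-2(r-1)}Z_\tau$ for $r\ge1$. Let us take $r=\sqrt{3/\lambda}$. By (2.3.2), $u_j(\sigma)\le r^2u_j(\tau)$, so (a) gives $F(r)\ge(1-\xi)Z_\sigma$. Thus
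$$Z_\sigma\le(1-\xi)^{-2r}Z_\tau\le(1+\eta)Z_\tau.$$

It follows that $\mu_\sigma-\mu_\tau/(1+\eta)$ is a non-negative measure of mass at most $\eta$, dominated by $\mu_\sigma$. By the Cauchy–Schwarz inequality and (a), the integral of $\langle a,x\rangle^2$ against it is at most $C\sqrt\eta\,\langle\Sigma_\sigma a,a\rangle$. This proves Part (1). We also obtain $u_j(\tau)\le(1+\eta)u_j(\sigma)$, and so $\sigma_j\le4Ku_j(\sigma)$.

To prove Part (2), let $\xi_j(x)=\lambda+\min\{1,s_j(x)/\sigma_j\}$. Since $Q\succeq\lambda\sum_jS_j$, inequality (2.3.1) gives
$$\nabla^2V_\sigma\succeq Q+\sum_j\xi_j\,\omega(\sigma_j)S_j.$$
We use the identity $\langle M^{-1}a,a\rangle=\max_v\bigl(2\langle a,v\rangle-\langle Mv,v\rangle\bigr)$ with $a=H_\sigma b$, and maximize the terms containing $Q$ and each $S_j$ separately. The result is
$$H_\sigma(\nabla^2V_\sigma)^{-1}H_\sigma\preceq Q+\sum_j\xi_j^{-1}\omega(\sigma_j)S_j.\tag{2.5.1}$$

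Under $\mu_\sigma$, the vector $\ell_j\in\mathbb R^2$ is log-concave and rotation invariant, so its density is at most $C/u_j(\sigma)$. Hence $s_j/\sigma_j$ has density at most $CK$, and $\mathbf E\xi_j^{-1}\le CK\Lambda$. Averaging (2.5.1) and using (b), we get $\Sigma_\sigma\preceq CK\Lambda H_\sigma^{-1}$. Therefore,
$$\sigma_j\le4Ku_j(\sigma)\le C\Lambda^{11}\operatorname{tr}(S_jH_\sigma^{-1}).$$
Since $H_{2\sigma}\preceq2H_\sigma$ and $\Lambda$ is large, Part (2) follows. $\square$

### (2.6) The iteration

We start with $\tau^0_j=\operatorname{tr}S_j$, which is balanced since $H_\tau\preceq I$. Given $\tau^t$, we obtain estimates $u_j(\tau^t)\le\hat u_j\le2u_j(\tau^t)$ and let
$$\sigma^t_j=\min\{\tau^t_j,K\hat u_j\},\qquad\tau^{t+1}=2\sigma^t.$$
By Lemma 2.5, all $\sigma^t$ and $\tau^t$ are balanced. By (2.3.2) and induction,
$$\operatorname{tr}S_j\le\tau_j^t\le(2K/\lambda)\operatorname{tr}S_j.\tag{2.6.1}$$
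We measure the error and the gain of a step by the non-negative numbers
$$\Delta_t=\ln(Z_{\tau^t}/Z),\qquad\gamma_t=\ln(Z_{\sigma^t}/Z_{\tau^{t+1}}).$$
Then $\Delta_0\le n\Lambda$ and, by Lemma 2.5,
$$\Delta_{t+1}\le\Delta_t-\gamma_t+\eta.\tag{2.6.2}$$
Let $T\le C\Lambda$ be the least integer such that $2^T>2K/\lambda$.

**(2.7) Lemma.** *For every $t$, we have $\Delta_{t+T}\lesssim\gamma_t+\dots+\gamma_{t+T-1}+\eta$.*

*Proof.* We shift the indices so that $t=0$. Let $\Gamma=\sum_{i<T}\gamma_i$, $\Sigma_i=\Sigma_{\tau^i}$ and $\tau=\tau^T$. By (2.6.1), no threshold doubles $T$ times in a row. Looking at the last step at which the $j$-th threshold did not double, we get
$$\tau_j\ge K\min_{i<T}u_j(\tau^i).\tag{2.7.1}$$

First, we show that the covariance grows substantially only in a few directions. Let us fix $i<T$ and write $\sigma=\sigma^i$. We have $\mu_{2\sigma}\le e^{\gamma_i}\mu_\sigma$, and hence $\mathrm{KL}(\mu_{2\sigma}\|\mu_\sigma)\le\gamma_i$. By Lemma 2.4, Talagrand's inequality and (2.3.2), there is a coupling of $X\sim\mu_\sigma$ and $X'\sim\mu_{2\sigma}$ for which $D=\mathbf E(X-X')(X-X')^T$ satisfies
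$$\operatorname{tr}(\Sigma_\sigma^{-1}D)\le6\operatorname{tr}(H_\sigma D)\lesssim\gamma_i.$$
Thus the inequality of quadratic forms $D\le T^{-2}\Sigma_\sigma$ holds on a subspace of codimension $\lesssim\gamma_i$. On that subspace, the triangle inequality in $L^2$ and Lemma 2.5 give
$$\Sigma_{i+1}\le(1+1/T)^2\Sigma_\sigma\le(1+1/T)^3\Sigma_i.$$
The intersection of these $T$ subspaces has codimension $\lesssim\Gamma$, and on it $\Sigma_T\le e^3\Sigma_i$ for all $i<T$.

Next, we shrink the exceptional directions. We choose coordinates in which $\Sigma_T=I$. Then $H_\tau\lesssim I$ by Lemma 2.4, and $\lambda I\preceq3\Sigma_i$ by (2.3.2). Each $\Sigma_i$ has $\lesssim\Gamma$ eigenvalues below $e^{-3}$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors for all $i<T$. Its rank is $r\lesssim\Gamma$. For $M=I-(1-\sqrt\lambda)\Pi$, we have
$$M^2=(I-\Pi)+\lambda\Pi\preceq(e^3+3)\Sigma_i\quad\text{for all }i<T.\tag{2.7.2}$$

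Let $X\sim\mu_\tau$. A change of variables gives $Z/Z_\tau=\det M\cdot\mathbf E\,e^{V_\tau(X)-V(MX)}$. By Jensen's inequality,
$$\Delta_T\le\frac{r\Lambda}2+\mathbf E\bigl[V_\tau(MX)-V_\tau(X)\bigr]+\mathbf E\bigl[(V-V_\tau)(MX)\bigr].$$
Integrating by parts, we get $\mathbf E\langle\nabla V_\tau(X),\Pi X\rangle=r\ge0$. So by (2.3.1), the first expectation is at most $3\operatorname{tr}(H_\tau\Pi)\lesssim r$.

For the second expectation, we use $V-V_\tau\le\sum_js_j\mathbf 1\{s_j>\tau_j\}$. By (2.7.2), (2.7.1) and (2.3.2),
$$\mathbf Es_j(MX)\le C\min_{i<T}u_j(\tau^i)\le C\min\{\tau_j/K,\ 1/\lambda\}.$$
Hence, by (a) and the Cauchy–Schwarz inequality, the second expectation is at most $Cn\lambda^{-1}e^{-c\sqrt K}\le\eta$. $\square$

### (2.8) Proof of Theorem 1.1

We may assume that $\epsilon$ is small. Let $\lambda=\epsilon/(20n)$. Using a polynomial approximation of the square root, we compute in parallel a matrix $L$, with entries of $O(\Lambda)$ bits, within $\lambda/3$ of $((1-2\lambda)(A-I))^{1/2}$ in the operator norm. Then
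$$\|LL^*\|\le1-\lambda\quad\text{and}\quad(1-3\lambda)A\preceq I+LL^*\preceq(1+3\lambda)A.$$
By monotonicity, it suffices to approximate $\operatorname{per}(I+LL^*)$ within relative error $\epsilon/2$. Moreover, $Q\succeq\lambda I$.

We claim that we can sample from $\mu$ in depth $\Lambda^C$, within any prescribed inverse polynomial error. Let $\tau$ be balanced. In coordinates where $H_\tau=I$, we have $\lambda\|x\|^2\le V_\tau\le\|x\|^2$. So the Gaussian measure with density $\pi^{-n}e^{-\|x\|^2}$ has relative entropy at most $n\Lambda$ with respect to $\mu_\tau$, and Lemma 2.4 and (d) let us sample from $\mu_\tau$. Since $\mathbf Es_j^2\le C(\mathbf Es_j)^2$, polynomially many simultaneous samples provide the estimates $\hat u_j$ with an inverse polynomial probability of failure. Hence we can run the iteration (2.6).

By Lemma 2.7 and (2.6.2),
$$\Delta_{t+T}\le\Lambda^C\bigl(\Delta_t-\Delta_{t+T}+(T+1)\eta\bigr),$$
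and so
$$\Delta_{t+T}\le\frac{\Lambda^C}{1+\Lambda^C}\,\Delta_t+(T+1)\eta.$$
After $\Lambda^{O(1)}$ steps, we have $\Delta_t\lesssim\eta$. Since $\mu\le e^{\Delta_t}\mu_{\tau^t}$, the total variation distance between these two measures is at most $\Delta_t$. The claim follows.

We pass from sampling to counting by the usual telescoping product. Let
$$p_k=\operatorname{per}\bigl(I+(1-\lambda)^kLL^*\bigr)\quad\text{for}\quad0\le k\le k_0=\lceil\Lambda/\lambda\rceil.$$
Then $1\le p_{k_0}\le(1+\lambda)^n$. By (2.1.1),
$$\frac{p_{k+1}}{p_k}=\int\prod_j\frac{1+(1-\lambda)s_j}{1+s_j}\,d\mu,$$
where $s_j$ and $\mu$ are built from $(1-\lambda)^{k/2}L$. The integrand lies in $[1/2,1]$. Hence polynomially many samples estimate all the ratios simultaneously within relative error $\epsilon/(10k_0)$, and we obtain $p_0$.

It remains to discuss precision. Since $\lambda I\preceq H_\tau\preceq I$, a power series with polynomially many terms gives $H_\tau^{-1/2}$ within $e^{-\Lambda^C}$. Each round of the sampler is Lipschitz in its data and its Gaussian noise, with a polynomial constant. Working with $\Lambda^{O(1)}$ bits therefore moves the samples by at most $\eta$ with high probability, which has a negligible effect on our averages. $\square$

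## 3. Proofs: one eigenvalue above 2

In this section we keep only the notation of (2.1). We encode a computation by low-degree polynomials, as is done for games and linear programs in [FK97] and [K+16]. The computation is made reversible as in [Be73], and commutators are used as in [BC92].

### (3.1) Circuits and steps

A *circuit* of size $R$ defines bits $b_0=0$ and $b_k=1-b_{i(k)}b_{j(k)}$ for $k=1,\dots,R$, where $i(k),j(k)<k$. Computing $b_R$ is P-complete, see [G+95].

Let $m=\lceil\log_2(R+2)\rceil+2$ and let $\mathbb F$ be the field with $q$ elements, where $q$ is an odd prime. A *step* consists of two indices $i\ne j$ and a permutation $\pi$ of $\mathbb F^4$. Its *planes* are the $q^{m-2}$ subsets of $\mathbb F^m$ obtained by fixing all coordinates other than $x_i$ and $x_j$. We identify $c\in\mathbb F^4$ with the function
$$c_0+c_1x_i+c_2x_j+c_3x_ix_j$$
on a plane. The step acts on a multilinear polynomial $g:\mathbb F^m\to\mathbb F$ by replacing its restriction $c$ to each plane with $\pi c$.

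**(3.2) Lemma.** *Given a circuit, one can construct, in depth polylogarithmic in $Rq$, a sequence of $T\le CR^3$ steps that transforms $g_0=0$ into multilinear polynomials $g_1,\dots,g_T$, where $g_T$ is the constant $b_R$.*

*Proof.* We index the coefficients of a multilinear polynomial by $\{0,1\}^m$. If $\pi$ is linear, the step preserves multilinearity. It applies $\pi$ to each quadruple of coefficients whose indices agree outside positions $i$ and $j$.

Let us fix $v\in\{0,1\}^m$ and a position $i$. We group the coefficients into pairs whose indices differ only in position $i$, listing first the one that agrees with $v$ there. For $G\in GL_2(\mathbb F)$ and a set $J\not\ni i$, let $[G]_J$ apply $G$ to the pairs whose indices agree with $v$ on $J$. If $|J|=1$, this is a single step. For
$$D=\begin{pmatrix}2&0\\0&1\end{pmatrix}\quad\text{and}\quad E(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},$$
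we have $DE(a)D^{-1}E(-a)=E(a)$. Hence
$$[E(a)]_{J\cup\{j\}}=[D]_{\{j\}}\,[E(a)]_J\,[D^{-1}]_{\{j\}}\,[E(-a)]_J.$$
By induction on $|J|$, in $O(2^m)$ steps we can add a multiple of one coefficient to an adjacent one.

Elementary matrices satisfy the commutator identity $[e_{uv}(a),e_{vw}(1)]=e_{uw}(a)$ for distinct $u,v,w$. Using it along a shortest path in the cube, we can add a multiple of any coefficient to any other in $O(4^m)=O(R^2)$ linear steps.

We reserve for $b_0,\dots,b_R$ the coefficients of distinct non-constant monomials in $x_3,\dots,x_m$. To compute $b_k$, we add $b_{i(k)}$ to the coefficient of $x_1$ and $b_{j(k)}$ to that of $x_2$. The polynomial now has the form
$$c_0(x_3,\dots,x_m)+b_{i(k)}x_1+b_{j(k)}x_2.$$
The step with indices $1,2$ and $\pi c=(c_0,c_1,c_2,c_3+1-c_1c_2)$ adds $b_kx_1x_2$ to it. We add the coefficient of $x_1x_2$ to the one reserved for $b_k$, apply $\pi^{-1}$, and undo the first two additions.

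Having done this for $k=1,\dots,R$, we add $b_R$ to the constant term. Finally, we erase $b_R,\dots,b_1$, in this order, by the same procedure with subtraction. $\square$

### (3.3) A subspace

Let $\pi_t$ be the permutation of the $t$-th step. We consider $\mathbb R^N$, where $N=1+Tq^{m+2}$. It has a coordinate $y_0$, and a coordinate $y(t,\Gamma,c)$ for every $1\le t\le T$, every plane $\Gamma$ of the $t$-th step and every $c\in\mathbb F^4$.

Let $\chi(a)=\mathbf 1\{a=0\}-1/q$ for $a\in\mathbb F$. Given $y_0\in\mathbb R$ and functions $\phi_0,\dots,\phi_T:\mathbb F^m\times\mathbb F\to\mathbb R$ such that
$$\phi_0(x,a)=\phi_T(x,a)=y_0\chi(a),$$
we let
$$y(t,\Gamma,c)=q^{-2}\sum_{x\in\Gamma}\Bigl(\phi_{t-1}\bigl(x,c(x)\bigr)-\phi_t\bigl(x,(\pi_tc)(x)\bigr)\Bigr).$$
The vectors $y$ so obtained form a subspace $W\subset\mathbb R^N$. We define
$$\kappa(W)=\min\bigl\{\|y\|_4^4:\ y\in W,\ y_0=1\bigr\}\ge1.$$

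**(3.4) Lemma.** *Let $q\ge1000T^4$ and let $\kappa_0=49Tq^{m-3}$. If $b_R=0$, then $\kappa(W)\le\kappa_0$. If $b_R=1$, then $\kappa(W)\ge20\kappa_0$.*

*Proof.* Given $t$ and $\Gamma$, let $c^*$ be the restriction of $g_{t-1}$ to $\Gamma$. Then $\pi_tc^*$ is the restriction of $g_t$.

Suppose that $b_R=1$ and $y_0=1$. The sum of the $Tq^{m-2}$ coordinates $y(t,\Gamma,c^*)$ telescopes to $q^{m-2}(\chi(0)-\chi(1))=q^{m-2}$. Their average is $1/T$, and so
$$\|y\|_4^4\ge q^{m-2}T^{-3}\ge20\kappa_0.$$

Suppose that $b_R=0$. Then we may take $y_0=1$ and $\phi_t(x,a)=\chi(a-g_t(x))$. This gives
$$y(t,\Gamma,c)=\zeta(c-c^*)-\zeta(\pi_tc-\pi_tc^*),\quad\text{where}\quad\zeta(e)=\frac{\#\{x\in\Gamma:e(x)=0\}-q}{q^2}.$$
In particular, $y(t,\Gamma,c^*)=0$.

Let $e\ne0$. If $e_0e_3\ne e_1e_2$, then $e$ has $q-1$ or $q$ zeros, so $|\zeta(e)|\le q^{-2}$. Each of the remaining $e$, of which there are at most $2q^3$, has $0$, $q$ or $2q-1$ zeros, so $|\zeta(e)|\le1/q$. Thus $\sum_{e\ne0}\zeta(e)^4\le3/q$. Since $\pi_t$ is a permutation, the triangle inequality in $\ell_4$ gives $\sum_cy(t,\Gamma,c)^4\le48/q$. Therefore,
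$$\|y\|_4^4\le1+48Tq^{m-3}\le\kappa_0.\qquad\square$$

Now we recover $\kappa(W)$ from a permanent. As in [Me23] and [E+24], we repeat rows and columns to make the integral concentrate.

**(3.5) Lemma.** *Let $P$ be the orthogonal projection onto $W$, and let $v$ be its column corresponding to $y_0$. Let $0<\theta\le1/8$, let $k\ge2$, and let $J_k$ be the $k\times k$ matrix of ones. Then the matrix*
$$A=I+\tfrac1k\,(P+\theta vv^T)\otimes J_k$$
*has one eigenvalue in $(2,2+\theta]$, and its other eigenvalues equal $1$ or $2$. With $\kappa=\kappa(W)$, we have*
$$\frac{k\theta^2}{3\kappa}-2N\ \le\ \ln\operatorname{per}A\ \le\ \frac{2k\theta^2}{\kappa}+N\ln(2ek).$$

*Proof.* The eigenvalues are as claimed because $v\in W$ and $0<\|v\|\le1$. Let $d=\dim W$ and $\beta=\theta/(1+\theta\|v\|^2)$, so that $8\theta/9\le\beta\le\theta$. On the complexification $W_{\mathbb C}$, the inverse of $P+\theta vv^T$ is $I-\beta vv^T$, and $v^Tz=z_0$.

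By (2.1.1), $\operatorname{per}A=\mathbf E\prod_j(1+|w_j|^2/k)^k$, where $w$ is the complex Gaussian vector with covariance $P+\theta vv^T$. Substituting $w=\sqrt k\,z$, we get
$$\operatorname{per}A=\frac{(k/\pi)^d}{1+\theta\|v\|^2}\int_{W_{\mathbb C}}e^{kh(z)}\,dz,$$
where
$$h(z)=\beta|z_0|^2-\Psi(z)\quad\text{and}\quad\Psi(z)=\sum_j\psi(|z_j|^2).$$

For the lower bound, let $y$ attain $\kappa$ and let $z^*=\sqrt{\beta/\kappa}\,y$. Since $\psi(s)\le s^2/2$, we have
$$h(z^*)\ge\frac{\beta^2}{2\kappa}\ge\frac{\theta^2}{3\kappa}.$$
As in (2.3.1), $\nabla^2h\succeq-6I$, so $h(z^*+u)\ge h(z^*)+\langle\nabla h(z^*),u\rangle-3\|u\|^2$. The linear term can only increase the Gaussian integral over $u$. Hence $\operatorname{per}A\ge3^{-d}(1+\theta)^{-1}e^{kh(z^*)}$, and the lower bound follows.

For the upper bound, let $z\in W_{\mathbb C}$ and $r=\|z\|_4^2$. Rotating $z$ to make $z_0$ real and taking the real part, we see that $|z_0|^2\le r/\sqrt\kappa$. Since $\psi(s)\ge s^2/(2+2s)$ and $|z_j|^2\le r$, we have $\Psi(z)\ge r^2/(2+2r)$. Using $\theta/\sqrt\kappa\le1/8$, we obtain
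$$\beta|z_0|^2-\frac{\Psi(z)}2\le\frac{\theta r}{\sqrt\kappa}-\frac{\min\{r,r^2\}}8\le\frac{2\theta^2}\kappa.$$
Hence $kh\le2k\theta^2/\kappa-\Psi$. Finally, $\psi(s)\ge s/2-1$, so $\int_{W_{\mathbb C}}e^{-\Psi}\le e^N(2\pi)^d$. The upper bound follows. $\square$

### (3.6) Proof of Theorem 1.2

For Parts (1) and (2), we take the columns of $L$ to be orthogonal eigenvectors of $A$, of lengths $\sqrt{\lambda_k-1}$. Then $A=I+LL^*$ and $\langle Qz,z\rangle=\sum_k(2-\lambda_k)|z_k|^2$.

*Part (1).* We discretize the exceptional direction, as is done for Ising models in [K+22]. By rotation invariance,
$$\operatorname{per}A=\pi^{-n}\int_0^\infty2\pi rF(r)\,dr,\quad\text{where}\quad F(r)=\int_{\mathbb C^{n-1}}e^{-V(r,z')}\,dz'.$$
We have $\operatorname{per}A\ge1$ and
$$e^{-V(z)}\le e^{-\|z\|^2}(1+2\|z\|^2/n)^n\le4^ne^{-\|z\|^2/2}.$$
So we may restrict $r$ and $\|z'\|$ to a polynomially bounded range, where $V$ has a polynomial Lipschitz constant. A Riemann sum in $r$ with polynomially many terms then suffices. For fixed $r$, the function $V(r,z')$ is convex, and so $F(r)$ can be approximated by log-concave integration [LV06].

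*Part (2).* We may assume that $n^{-\alpha}\le1/8$. Let $A'$ be obtained by applying the function $\min\{t,2\}$ to $A$. We claim that
$$\operatorname{per}A'\le\operatorname{per}A\le2\exp(6n^{1-2\alpha})\operatorname{per}A'.\tag{3.6.1}$$
This suffices. Indeed, a polynomial in $A$, computable in parallel, has spectrum in $[1,2]$ and lies within $1/(100n)$ of $A'$ in the operator norm. We apply Theorem 1.1 to it with $\epsilon=1/10$.

The first inequality in (3.6.1) is monotonicity. For the second, we may assume that $\lambda_1=2+\theta$ with $\theta>0$. Let $V$, $Q$ and $s_j$ now refer to $A'$, so that $Q\succeq0$. Rescaling $z_1$ by $\sqrt{1+\theta}$ in (2.1.1) gives
$$\operatorname{per}A\le\pi^{-n}\int e^{\theta|z_1|^2-V(z)}\,dz.$$
Let $\tilde V$ be obtained from $V$ by replacing $\psi$ with $\tilde\psi(s)=\int_0^s\max\{\omega(t),2\theta\}\,dt$. Since $\omega(t)\ge2\theta$ for $t\ge3\theta$, we have $V\le\tilde V\le V+6n\theta^2$. Moreover, the function
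$$\tilde V(z)-2\theta\|z\|^2=(1-2\theta)\langle Qz,z\rangle+\sum_j\bigl(\tilde\psi(s_j)-2\theta s_j\bigr)$$
is convex.

Hence the $z_1$-marginal of $e^{-\tilde V}$ is $e^{-2\theta|z_1|^2}$ times a rotation invariant log-concave function, which is non-increasing in $|z_1|$. The average of $e^{\theta|z_1|^2}$ with respect to this marginal is therefore at most its Gaussian value, which is 2. Thus
$$\int e^{\theta|z_1|^2-V}\le e^{6n\theta^2}\int e^{\theta|z_1|^2-\tilde V}\le2e^{6n\theta^2}\int e^{-V},$$
and (3.6.1) follows.

*Part (3).* We may assume that $\delta<1-2\alpha$. Let us fix an integer $p>3/\delta$. Given a circuit of a sufficiently large size $R$, we choose a prime $q=O(R^{12})$ large enough for Lemma 3.4, and construct a spanning set of $W$. We have $\kappa_0\le N=2^{O(\log^2R)}$.

Let $k=N^{p-1}$ and $n=Nk=N^p$, and let $\theta\in[n^{-\alpha}/2,\,n^{-\alpha}]$ be a power of $1/2$. Rank, matrix inverse and hence the projection $P$ can be computed over $\mathbb Q$ in depth polylogarithmic in $N$, see [B+82]. So the $n\times n$ matrix $A$ of Lemma 3.5 can be constructed in depth polylogarithmic in $R$. It is real and has the required spectrum.

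By Lemmas 3.4 and 3.5,
$$\ln\operatorname{per}A\ge\frac{k\theta^2}{3\kappa_0}-2N\quad\text{if }b_R=0,$$
$$\ln\operatorname{per}A\le\frac{k\theta^2}{10\kappa_0}+N\ln(2ek)\quad\text{if }b_R=1.$$
We have $k\theta^2/\kappa_0\ge\frac14n^{1-2\alpha-2/p}$. By the choice of $p$, this grows faster than both $N\ln n$ and $n^{1-2\alpha-\delta}$. Therefore, given an approximation of $\operatorname{per}A$ within a factor of $\exp(n^{1-2\alpha-\delta})$, we find $b_R$ by comparing its logarithm with $k\theta^2/(5\kappa_0)$.

Since $\log n=O(\log^2R)$, a shallow algorithm for the approximation yields a shallow algorithm for $b_R$, and hence for every problem in P. $\square$
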